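# How many Gaussian clusters can marginal counts recover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bin-marginal method of Antonazzo, Biernacki and Keribin fits a diagonal Gaussian mixture from one histogram per axis. We let the number $K$ of clusters grow with the sample size $n$. For every mixture and every grid, we bound the ability of any procedure to reassemble the clusters after a random re-pairing of the axes. The proportion of correct pairs vanishes if $K\gg n^{1/2}$. It already vanishes for $K\gg n^{1/3}$ if a fixed amount of overlap links all clusters on one axis.

We then take uniformly drawn proportions, with clusters that are isolated on one axis and form separated packs of $b$ on the others. In this class, the threshold for recovering almost all clusters is $n^{(b+1)/(3b+1)}$, and a simple algorithm attains it. For $b\ge2$, the composite likelihood estimator does not: on an explicit bivariate example, it loses a positive proportion of the clusters whenever $n^{1/3}\ll K\ll n^{1/2}$.

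**Plan.** 1. Introduction. 2. Model and lower bound. 3. Estimation. 4. Comparison with the composite likelihood. 5. Discussion. The proofs follow in Appendices A–C.

## 1. Introduction

### Motivation: many tiny clusters

The bin-marginal approach [Antonazzo et al. 2021] replaces a huge sample by its $D$ marginal histograms and maximizes a composite likelihood. For fixed $K$ and a fine enough grid, its authors obtain generic identifiability and consistency. They close by asking how to remain frugal when the clusters become numerous.

We show that there is a limit which no refinement of the grid removes. Components seen on different axes have to be put back together, and their sizes are the only link between them.

### Earlier approaches

- **Labelling by proportions.** Two clusters of equal proportion can exchange their coordinates without changing the marginals [Antonazzo et al. 2021]. Our lower bound starts from this example. Conversely, generic proportions can label components across axes [Lindberg et al. 2021]. Subset sums of generic weights have been used to rebuild sparse distributions from exact marginals [Jagabathula and Shah 2011].
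- **Broken samples.** Two columns are observed without their row correspondence [DeGroot et al. 1971; Bai and Hsing 2005]. Jiao et al. [2025] characterize when their dependence can be detected. One such case is a statistic shared exactly by both columns, which our algorithm also exploits.
- **Planted matchings.** Kunisky and Niles-Weed [2021] match points to copies perturbed by independent noise. On a line, almost all matches are correct when the noise is much smaller than the spacing. For cluster sizes this suggests $K\approx n^{1/3}$. The errors on the sizes are dependent, however, and this changes the exponent.
- **Additional directions.** In the plane, $2K$ suitable projections identify compactly supported mixtures of $K$ product measures [Vandermeulen 2026]. Here only the coordinate axes are available.

To our knowledge, no threshold in $K$ was known for recovering clusters from marginal counts.

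### The results in brief

Write $a\ll a'$ for $a/a'\to0$, and set
$$\nu=\frac nK,\qquad \gamma_b=\frac{b+1}{3b+1}.$$

1. One inequality limits all procedures, for all proportions and all grids, under a random re-pairing of the axes (Propositions 1 and 2).
2. For a class with packs of $b$ overlapping clusters, one separated axis and uniform random proportions, the threshold is $n^{\gamma_b}$, with no logarithmic gap (Proposition 3).
3. For $b\ge2$, the composite likelihood misses this threshold by a power of $n$ on an example in that class (Proposition 4).

The exponent has a heuristic explanation. A cluster needs $\log K$ nats to find its partner on another axis. An exactly known size supplies $\log\nu$, and a size known within $\sqrt\nu$ supplies half as much. A pack shows one exact total and $b-1$ noisy sizes. The balance $b\log K=\frac{b+1}2\log\nu$ gives $K=n^{\gamma_b}$.

## 2. Model and lower bound

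### Diagonal mixtures and marginal data

Let $D\ge2$ and $K\le n$. The observations $x_1,\dots,x_n$ are i.i.d. with density
$$f(x;\psi)=\sum_{k=1}^K\pi_k\prod_{d=1}^D\phi(x_d;\theta_{kd}),\qquad \theta_{kd}=(\mu_{kd},\sigma_{kd}),$$
where $\phi$ is the univariate Gaussian density. Let $z_i$ be the hidden label of $x_i$, and let $N_k$ be the size of cluster $k$.

By *marginal data* we mean the $D$ columns, each sorted separately. They determine the marginal counts on every grid.

### The pairing problem

Put $\eta_k=(\theta_{k2},\dots,\theta_{kD})$. For a permutation $s$, let $\psi^s$ be the mixture whose cluster $k$ has parameters $(\pi_k,\theta_{k1},\eta_{s(k)})$. Draw $s$ uniformly, then sample from $\psi^s$.

A *pairing rule* knows $\psi$, sees the marginal data, and returns a list $\mathcal L$ of at most $K$ pairs of indices. It may be randomized. Cluster $k$ is *paired* if $(k,s(k))\in\mathcal L$.

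An estimate with at most $K$ components *recovers* a cluster at precision $r$ if one of its means is within $r$ of that cluster's mean, in the sup norm.

Suppose that the means are more than $2r$ apart on the first axis, and also on the last. Each estimated mean is then within $r$ of the mean of at most one combination $(\theta_{k1},\eta_j)$. Listing these combinations gives a pairing rule that pairs every recovered cluster. Limits on pairing are therefore limits on estimation.

### Overlap

Let $f_k=\pi_k\phi(\cdot\,;\theta_{k1})$ and $0<\varepsilon\le1$. An ordered set of clusters is an *$\varepsilon$-group* if every member $k$ other than the first satisfies
$$\int\min(f_k,F_k)\ge\varepsilon\pi_k,\qquad F_k=\sum_{l\text{ before }k\text{ in the group}}f_l .$$

A singleton is always a group. Other examples are a chain of overlapping clusters, or a majority class whose projection covers many tiny ones. The clusters of a group may be far apart in $\mathbb R^D$.

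**Proposition 1 (Pairing inequality).** *Let $\psi$ be any diagonal mixture, with its clusters partitioned into $\varepsilon$-groups. Let $\rho(S)$ be the number of groups that meet a set $S$. For every pairing rule and every $\delta\in(0,1)$, with probability at least $1-\delta$, all sets $S$ of paired clusters satisfy*
$$|S|\log\frac{K^3}{n}\ \le\ \rho(S)\log\frac nK+10K\log\frac{34}{\varepsilon\delta}.\tag{1}$$

**Proposition 2 (Limits on the number of clusters).** *Fix $\varepsilon$ and $b\ge1$, and let $n\to\infty$. The following hold uniformly over mixtures, partitions into $\varepsilon$-groups, and pairing rules.*

1. *If $K\gg n^{1/2}$, only $o_P(K)$ clusters are paired.*
2. *If $K\gg n^{\gamma_b}$, the entirely paired groups of size at least $b$ contain only $o_P(K)$ clusters.*
3. *If $K\gg n^{1/3}$ and there are $O(K/\log n)$ groups, only $o_P(K)$ clusters are paired.*

The proportions are arbitrary. In particular, these limits hold when every $\psi^s$ is identifiable from its marginals.

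## 3. Estimation

### A class with packs of $b$ clusters

Fix $b\ge1$, $D\ge2$ and $A\ge b+1$, and let $K$ be a multiple of $b$. The class $\mathcal C_b$ consists of the arrays $(\theta_{kd})$ with the following properties.

- All standard deviations lie in $[1/A,A]$.
- On each axis $d<D$, the clusters are divided into *packs* of $b$. The division may depend on $d$. On axis $D$, the packs are singletons.
- On each axis, two means in the same pack are at a distance in $[1/A,A]$. Two means in different packs are at least $\log n$ apart.

The proportions are drawn uniformly on the simplex, and recovery is at precision $1/(3A)$. With raw data, $K\ll n$ suffices to recover almost all clusters, because the last coordinate reveals the labels.

### Matching by exact totals

Use the integer grid and store only the occupied bins. Write $p_\theta(y)=\int_y^{y+1}\phi(x;\theta)\,dx$ for $y\in\mathbb Z$. For $\vartheta=(w_i,\theta_i)_{i\le b}$, put $p_\vartheta=\sum_iw_ip_{\theta_i}$.

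Let $\Omega_b$ be the set of such $\vartheta$ with $w$ in the closed simplex, standard deviations in $[1/A,A]$, and increasing means whose pairwise distances lie in $[1/A,A]$.

1. **Split.** Cut each histogram into islands at the empty stretches longer than $\frac12\log n$.
2. **Fit.** For an island with total count $T$ and relative frequencies $\hat p$, minimize $\|\hat p-p_\vartheta\|_2$ over $\Omega_b$, to within $1/T$. On axis $D$, use $\Omega_1$. The islands of axis $D$ define the estimated clusters; call their counts $V_1,V_2,\dots$
3. **Match.** For each island on another axis, choose distinct indices $j_1,\dots,j_b$ that minimize
$$\max_i|V_{j_i}-T\hat w_i|\quad\text{subject to}\quad V_{j_1}+\dots+V_{j_b}=T.$$
On that axis, give cluster $j_i$ the parameter $\hat\theta_i$.

Conflicts and infeasible cases are settled arbitrarily. The estimated proportions are $V_j/n$. The algorithm is given neither the packs nor any mixture parameter.

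With probability tending to one, it stores $O(K\log n)$ counts. It then needs $O(K)$ fits of at most $b$ components, and $O(K^{b+1})$ operations for the matching.

**Proposition 3 (Threshold for packs of $b$).** *Let $n,K\to\infty$. Define the risk of an estimator as the supremum over $\mathcal C_b$ of the expected proportion of unrecovered clusters, with uniformly drawn proportions.*

1. *If $K\ll n^{\gamma_b}$, the risk of the algorithm above tends to $0$.*
2. *If $K\gg n^{\gamma_b}$, every estimator based on marginal data has risk at least $1/b-o(1)$.*

The cube root in Proposition 2 is also sharp for the pairing problem. Keep the last axis and the proportions as above, and let the other axes be arbitrary. If $K\ll n^{1/3}$, some pairing rule pairs all but $o_P(K)$ clusters (end of Appendix B).

## 4. Comparison with the composite likelihood

Let $m_{dy}$ be the count in bin $y$ of axis $d$. The bin-marginal composite log-likelihood of [Antonazzo et al. 2021] is
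$$\tilde\ell(\psi)=\sum_{d}\sum_ym_{dy}\log\sum_k\pi_kp_{\theta_{kd}}(y).$$

**Scenario.** Take $D=2$, $b\ge2$, unit variances and uniformly drawn proportions. For $1\le g\le K/b$ and $1\le i\le b$, cluster $k=(g-1)b+i$ has mean $(gn+i,\ kn)$. This array belongs to $\mathcal C_b$ for large $n$.

**Proposition 4 (Suboptimality of the composite likelihood).** *In this scenario, let $\hat\psi$ maximize $\tilde\ell$, to within $1/n$, over the diagonal $K$-component mixtures with standard deviations in $[1/A,A]$. If $n^{1/3}\ll K\ll n^{1/2}$, the expected proportion of clusters that $\hat\psi$ fails to recover is at least $1/(8b)-o(1)$.*

For $n^{1/3}\ll K\ll n^{\gamma_b}$, the stored counts thus determine almost all clusters, yet the global maximizer of the composite likelihood loses a positive proportion of them. The proof shows why. The composite likelihood ranks the fitted proportions in the order of the second-axis counts, while their errors, of order $\sqrt\nu$ in counts, exceed the gaps between those counts.

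## 5. Discussion

### Sum-up

| Setting, with uniform proportions and a separated last axis | Threshold for $K$ | Threshold for $n$ |
|---|---|---|
| Isolated clusters, $\mathcal C_1$ | $n^{1/2}$ | $K^2$ |
| Packs of two, $\mathcal C_2$ | $n^{3/7}$ | $K^{7/3}$ |
| Packs of three, $\mathcal C_3$ | $n^{2/5}$ | $K^{5/2}$ |
| Packs of $b$, $\mathcal C_b$ | $n^{(b+1)/(3b+1)}$ | $K^{3-2/(b+1)}$ |
| A single $\varepsilon$-group (pairing problem) | $n^{1/3}$ | $K^3$ |

### Limitations and open questions

- The constants in (1) are large. The results give orders of magnitude, and we do not describe the window $K\asymp n^{\gamma_b}$.
- The lower bounds allow overlap on every axis, but the algorithm needs one separated axis. Without it, the exact threshold remains open.
- Exact totals require empty stretches between packs. We have not studied their robustness to contamination.

## Appendix A. Proofs of Propositions 1 and 2

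### Reduction

Let $X=(x_{11},\dots,x_{n1})$ and $V_j=N_{s^{-1}(j)}$. The permutation $s$ is independent of $(z,X)$. Given $(s,z,X)$, the remaining coordinates, with the row order forgotten, consist of $V_j$ independent draws with parameter $\eta_j$, for each $j$.

The marginal data can therefore be generated from $(X,V)$ and independent randomness. Condition on that randomness and on the rule's own. The list $\mathcal L$ is then a function of $(X,V)$.

### A typical event

Put
$$\lambda_k=n\pi_k,\quad a_k=\sqrt{1+\lambda_k},\quad u_k(v)=1+\frac{|v-\lambda_k|}{a_k},\quad \Gamma=\frac{34}{\varepsilon\delta}.$$
Then
$$\mathbb E\,u_k(N_k)\le2,\qquad 1+v\le a_k^2u_k(v),\qquad\sum_{v\ge0}u_k(v)^{-2}\le1+2a_k\le3a_k.\tag{2}$$

Suppose that $k$ is not first in its group. Let $O_k$ be the set of observations whose label is $k$ or precedes $k$ in that group. Define
$$\tau_k=\frac{f_k}{f_k+F_k},\qquad W_k=\sum_{i\in O_k}\tau_k(x_{i1})\bigl(1-\tau_k(x_{i1})\bigr).$$
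The variable $W_k$ is a sum of $n$ independent terms in $[0,1]$, with mean
$$m=n\int\frac{f_kF_k}{f_k+F_k}\ge\frac{\varepsilon\lambda_k}2 .$$
Chebyshev's inequality gives $\mathbb P(W_k\le m/2)\le4/m$. Hence
$$\mathbb E\frac1{1+W_k}\le\min\Bigl(1,\frac6m\Bigr)\le\frac7{1+m}\le\frac{14}{\varepsilon a_k^2}.$$

Set $\omega_k=\max\{1,a_k^2/(1+W_k)\}$, and $\omega_k=1$ for first members. Then $\mathbb E\,\omega_k\le15/\varepsilon$. By Markov's inequality, the event
$$\mathcal G=\Bigl\{\sum_k\bigl(u_k(N_k)+\omega_k\bigr)\le\Gamma K\Bigr\}$$
has probability at least $1-\delta/2$. On $\mathcal G$, the arithmetic–geometric mean inequality bounds both $\prod_ku_k(N_k)$ and $\prod_k\omega_k$ by $\Gamma^K$. All factors are at least $1$, so the same bounds hold for subproducts.

### Overlap hides the sizes

Fix a nonempty set $S$. Let $U$ be the union of the groups that meet it, and let $U^*$ be $U$ without the first members of these groups. Let $\mathcal F$ be generated by $X$, the group of each observation, and the labels that lie outside $U$. We claim that, for every vector $v=(v_k)_{k\in U}$,
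$$\mathbb P(N_U=v,\ \mathcal G\mid\mathcal F)\le(2\Gamma)^{K/2}\prod_{k\in U^*}a_k^{-1}.\tag{3}$$

Consider first a sum of independent Bernoulli variables with total variance $W$. On $[-\pi,\pi]$, its characteristic function has modulus at most $e^{-2W\sin^2(t/2)}\le e^{-2Wt^2/\pi^2}$. By Fourier inversion, each of its atoms is at most $\min(1,W^{-1/2})\le\sqrt{2/(1+W)}$.

Now reveal the sets $\{i:z_i=k\}$ for $k\in U^*$, going backwards through each group. Just before step $k$, both $O_k$ and $W_k$ are known. Each observation $i\in O_k$ has label $k$ independently, with probability $\tau_k(x_{i1})$. Successive conditioning gives
$$\mathbb E\Bigl[\prod_{k\in U^*}\mathbf 1_{\{N_k=v_k\}}\sqrt{(1+W_k)/2}\ \Big|\ \mathcal F\Bigr]\le1 .$$
On $\mathcal G$, the product of the square roots is at least $(2\Gamma)^{-K/2}\prod_{U^*}a_k$. This proves (3).

### Counting the successes

Condition on $\mathcal F$ and on $s$ outside $S$. The restriction $\beta=s|_S$ is uniform among $|S|!$ bijections onto the known set $s(S)$, independently of the labels.

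Whether all of $S$ is paired now depends only on $(\beta,N_U)$. On $\mathcal G$, the value $v$ of $N_U$ satisfies $\sum v_k\le n$ and $\prod u_k(v_k)\le\Gamma^K$. We count the successful pairs $(\beta,v)$ with these two properties. Each is determined by three choices.

*(i) The restriction of $v$ to $U\setminus S$.* Each possibility has $\prod_{U\setminus S}u_k(v_k)^{-2}\ge\Gamma^{-2K}$. By (2), their number is at most
$$\Gamma^{2K}\prod_{k\in U\setminus S}3a_k.$$

*(ii) The vector $(V_j)_{j\in s(S)}$, which is a rearrangement of $v_S$.* Let $q(x)=(1+x)^{-1/2}e^{-x/\nu}$. Then $\sum_{x\ge0}q(x)\le1+\sqrt{\pi\nu}\le3\sqrt\nu$. By (2), each possibility satisfies
$$\prod_{j\in s(S)}q(V_j)=\prod_{k\in S}q(v_k)\ge e^{-K}\Gamma^{-K/2}\prod_{k\in S}a_k^{-1}.$$
Their number is therefore at most $e^K\Gamma^{K/2}(3\sqrt\nu)^{|S|}\prod_Sa_k$.

*(iii) The bijection $\beta$.* The first two choices determine $V$, and hence $\mathcal L$. The graph of a successful $\beta$ is a subset of $\mathcal L$. This leaves at most $2^K$ possibilities.

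Multiply these three counts by (3) and divide by $|S|!\ge K^{|S|}e^{-K}$. All the factors $a_k$ cancel, except those of the $\rho(S)$ first members. Since $a_k^2\le\nu e^{\lambda_k/\nu}$, the product of these is at most $\nu^{\rho(S)/2}e^{K/2}$. As $6\sqrt2\,e^{5/2}<104$, we obtain
$$\mathbb P(S\text{ is paired},\ \mathcal G)\le(104\,\Gamma^3)^K\,\nu^{\rho(S)/2}\,(n/K^3)^{|S|/2}.$$

If $S$ violates (1), the right side is at most $(104/\Gamma^2)^K$. The sum over all such sets is at most $(208/\Gamma^2)^K\le\delta/2$. Adding $\mathbb P(\mathcal G^c)$ proves Proposition 1. ∎

### Proof of Proposition 2

For part 2, let $S$ be the union of the entirely paired groups of size at least $b$. Then $\rho(S)\le|S|/b$, and (1) gives
$$|S|\,\frac{3b+1}{b}\log\frac K{n^{\gamma_b}}=O_P(K).$$
Part 1 is the case $b=1$, with singleton groups. For part 3, let $S$ be the set of all paired clusters. Then $\rho(S)\log\nu=O(K)$, while $\log(K^3/n)\to\infty$. ∎

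## Appendix B. Proof of Proposition 3

### The lower bound

The class $\mathcal C_b$ is stable under re-pairing. Order each first-axis pack by decreasing proportion. Any two of its Gaussian densities have a common mass of at least some $\varepsilon(A)>0$. The pack is thus an $\varepsilon(A)$-group, whatever the proportions.

By Proposition 2, only $o_P(K)$ of the $K/b$ packs are entirely recovered. Every other pack contains an unrecovered cluster. Averaging over the proportions and $s$ proves part 2.

### Fitting one pack

**Lemma.** *(a) For distinct parameters $\theta_i$, the sequences $p_{\theta_i}$, $\partial_\mu p_{\theta_i}$ and $\partial_\sigma p_{\theta_i}$ are linearly independent.*

*(b) For each $w_0>0$ there is $c>0$ such that*
$$\|p_\vartheta-p_{\vartheta'}\|_2\ge c\min(1,|\vartheta-\vartheta'|)$$
*for all $\vartheta,\vartheta'\in\Omega_b$ such that the weights of $\vartheta$ are at least $w_0$.*

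*Proof.* (a) A nontrivial linear combination consists of the bin integrals of $\sum_iP_i(x)\phi(x;\theta_i)$, where the polynomials $P_i$ are not all zero. Among the nonzero terms, take the largest variance and then the largest mean. That term dominates as $x\to+\infty$. The bin integrals are therefore eventually nonzero.

(b) Suppose that the ratio $\|p_\vartheta-p_{\vartheta'}\|_2/\min(1,|\vartheta-\vartheta'|)$ tends to zero along a sequence. After integer translations and extraction of a subsequence, $\vartheta$ converges. The sequence $\vartheta'$ is bounded, since otherwise $p_{\vartheta'}$ would tend to zero pointwise along a subsequence.

By (a), $\vartheta'$ has the same limit as $\vartheta$. A subsequence of $(\vartheta'-\vartheta)/|\vartheta'-\vartheta|$ then tends to a unit vector in the kernel of the differential of $\vartheta\mapsto p_\vartheta$. The limiting weights are positive, so this contradicts (a). ∎

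### Cluster sizes and islands

With uniform proportions, $(N_1,\dots,N_K)$ is uniform on the nonnegative integer vectors of sum $n$. For $m<K$ distinct indices, it follows that
$$\mathbb P(N_{k_1}=v_1,\dots,N_{k_m}=v_m)\le\frac{\binom{n+K-m-1}{K-m-1}}{\binom{n+K-1}{K-1}}\le\nu^{-m}.\tag{4}$$

Let $\mathcal H$ be the event that no cluster is empty and that every coordinate of every observation is within $\frac18\log n$ of its cluster mean. If $K\ll n^{1/2}$, then
$$\mathbb P(\mathcal H^c)\le K/\nu+2nD\,e^{-(\log n)^2/(128A^2)}\to0 .$$
On $\mathcal H$, for large $n$, the islands are exactly the packs. We then index the last-axis islands by their clusters, so that $V_j=N_j$.

Fix a pack $(k_1,\dots,k_b)$, ordered by means. Its vector $w$ of relative proportions is uniform on the simplex and independent of its total count $T$. By (4) and $\mathbb ET=b\nu$, both $T/\nu$ and $\nu/T$ are $O_P(1)$.

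Given $(w,T)$, the observations in the pack are i.i.d., so $\mathbb E\|\hat p-p_\vartheta\|_2^2\le1/T$. Moreover,
$$\|p_{\hat\vartheta}-p_\vartheta\|_2\le2\|\hat p-p_\vartheta\|_2+1/T,\qquad N_{k_i}=Tw_i+O_P(\sqrt T).$$
The lemma now gives, uniformly over $\mathcal C_b$ and over packs,
$$|\hat\vartheta-\vartheta|=O_P(\nu^{-1/2}),\qquad\max_i|N_{k_i}-T\hat w_i|=O_P(\sqrt\nu).\tag{5}$$
The same argument applies on axis $D$, with one component.

### Wrong matches are rare

Fix $t\ge1$. A *rival* is a tuple $(j_1,\dots,j_b)\ne(k_1,\dots,k_b)$ of distinct indices such that
$$\sum_iN_{j_i}=T,\qquad\max_i|N_{j_i}-N_{k_i}|\le t\sqrt\nu .$$
We bound the probability that $T\le t\nu$ and a rival exists. The constants below depend on $t$ and $b$.

If the rival merely permutes the pack, two sizes in the pack are within $t\sqrt\nu$ of each other. By (4), this has probability $O(\nu^{-1/2})$.

Otherwise the rival contains $h\in\{1,\dots,b\}$ outsiders. There are $O(K^h)$ such tuples. The sizes in the pack have $O(\nu^b)$ possible values. Given these, the sizes of the outsiders have $O(\nu^{(h-1)/2})$ possible values, because the total determines the last one. By (4), the probability is
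$$O\bigl(K^h\,\nu^{b}\,\nu^{(h-1)/2}\,\nu^{-b-h}\bigr)=O\bigl(K^h\nu^{-(h+1)/2}\bigr).$$
The assumption $K\ll n^{\gamma_b}$ is equivalent to $K\ll\nu^{(b+1)/(2b)}$. Since $(h+1)/(2h)\ge(b+1)/(2b)$, all these probabilities tend to zero.

The true tuple is feasible in step 3 of the algorithm. The selected tuple therefore satisfies
$$\max_i|N_{j_i}-N_{k_i}|\le2\max_i|N_{k_i}-T\hat w_i|.$$
Use (5), and let $n\to\infty$ and then $t\to\infty$. With probability tending to one, uniformly, the pack selects its true tuple and its means are fitted within $1/(3A)$.

The expected number of packs that fail is thus $o(K)$. Each affects at most $2b$ clusters, namely its own and those it selects. This proves part 1. ∎

### The cube root is attained for pairing

Pair $k$ with the last-axis island whose count is closest to $n\pi_k$. We have $N_k-n\pi_k=O_P(\sqrt\nu)$. By (4), the probability that $N_k\le t\nu$ and that another size lies within $t\sqrt\nu$ of $N_k$ is $O(K/\sqrt\nu)$. This tends to zero when $K\ll n^{1/3}$. Letting $t\to\infty$ proves the claim. ∎

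## Appendix C. Proof of Proposition 4

Statements about $\hat\psi$ are made on the event $\mathcal H$ of Appendix B, for large $n$.

### Step 1: structure of the maximizer

Call $gn$ the centres of the first axis and $kn$ those of the second. Each occupied bin lies within $n/4$ of one centre. On each axis, assign every component of a candidate mixture to the centre nearest its mean. Define $\ell^\circ\le\tilde\ell$ by keeping, in each occupied bin, only the components assigned to its centre.

The probability removed from a bin is at most $e^{-n^2/(32A^2)}$. On the other hand, the true components with equal proportions give $\tilde\ell\ge-Cn\log^2n$. All terms of $\tilde\ell$ are nonpositive, so each occupied bin has probability at least $e^{-Cn\log^2n-1}$ under $\hat\psi$. Hence $\ell^\circ(\hat\psi)\ge\tilde\ell(\hat\psi)-1/n$, and $\hat\psi$ maximizes $\ell^\circ$ to within $2/n$.

In particular, $\ell^\circ(\hat\psi)$ is finite. Each of the $K$ second-axis centres therefore receives exactly one component. Give the label $k$ to the component assigned to $kn$.

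Call component $k$ *misplaced* if its first-axis centre is not that of cluster $k$. In that case, cluster $k$ is not recovered. Call a first-axis pack *intact* if its centre receives exactly its own $b$ components. Then
$$\#\{\text{non-intact packs}\}\le2\,\#\{\text{misplaced components}\}.\tag{6}$$

Exchanging the second-axis parameters of components $k$ and $l$ changes $\ell^\circ$ by $(N_l-N_k)\log(\hat\pi_k/\hat\pi_l)$. This change is at most $2/n$. Since $\hat\pi_k-\hat\pi_l\le\hat\pi_k\log(\hat\pi_k/\hat\pi_l)$,
$$N_k<N_l\quad\Longrightarrow\quad n\hat\pi_k\le n\hat\pi_l+2.\tag{7}$$

Now take an intact pack with $T$ observations. Translate its centre to zero, and let $(z_i,y_i)$ be the local labels and first-axis bins of these observations. Write its proportions as $\alpha w_i$, and factor $1-\alpha$ out of all the other proportions. The part of $\ell^\circ$ that depends on $\alpha$ and on the local parameter $\vartheta$ is
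$$2T\log\alpha+2(n-T)\log(1-\alpha)+M(\vartheta),$$
where
$$M(\vartheta)=\sum_{i=1}^Tm_\vartheta(z_i,y_i),\qquad m_\vartheta(z,y)=\log w_z+\log p_\vartheta(y).$$
Pinsker's inequality gives $|n\hat\alpha-T|\le1$. Also,
$$M(\hat\vartheta)\ge\sup\{M(\vartheta):\text{each mean is within }1\text{ of its true value}\}-2/T.\tag{8}$$

### Step 2: the fitted sizes fluctuate

We use the following form of Theorems 5.14 and 5.23 of [van der Vaart 1998].

> Let $m_\vartheta\in[-\infty,0]$ be continuous in $\vartheta$ on a compact metric space, and let $\mathbb E m_\vartheta$ have a unique, finite maximum at $\vartheta_0$. Suppose that $m_\vartheta$ is smooth on a Euclidean neighbourhood of $\vartheta_0$, with its first two derivatives dominated by a square-integrable function. Suppose that the Hessian $-H$ of $\mathbb Em_\vartheta$ at $\vartheta_0$ is nonsingular. For $T$ i.i.d. observations, if $\sum m_{\hat\vartheta}$ is at least the supremum of $\sum m_\vartheta$ over that neighbourhood minus $o(1)$, then
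> $$T(\hat\vartheta-\vartheta_0)=H^{-1}\sum\dot m_{\vartheta_0}+o_P(\sqrt T).$$

Fix true relative proportions $w$ with distinct positive entries. Compactify the parameter space by allowing zero weights and infinite means, with $p_\theta=0$ for an infinite mean.

A maximizer of $\mathbb Em_\vartheta$ must have the true weights and the true bin probabilities. By part (a) of the lemma and the distinctness of the weights, it equals $\vartheta_0$. Near $\vartheta_0$, the first two derivatives of $m_\vartheta$ are $O(1+y^4)$.

Use the coordinates $w_1,\dots,w_{b-1}$, followed by the means and standard deviations. Let $\dot\ell(y)$ be the score of $p_\vartheta$ at $\vartheta_0$, and let $I$ be its covariance. The lemma shows that $I$ is positive definite. Let $\zeta$ have entries $\mathbf 1_{\{z=i\}}-w_i$ for $i<b$, followed by zeros. Let $J$ be the multinomial information matrix, padded with zeros. Then
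$$\dot m=J\zeta+\dot\ell,\qquad H=J+I,$$
and the cited result applies.

For $i<b$, the vector
$$\mathbb E[\dot\ell\mid z=i]-\mathbb E[\dot\ell\mid z=b]=\sum_y\dot\ell(y)\,\partial_{w_i}p_\vartheta(y)$$
is the $i$-th column of $I$. Since $\dot\ell$ and $\zeta$ are centred, $\mathbb E[\dot\ell\mid z]=I\zeta$. Thus $\dot m=H\zeta+\dot\ell-\mathbb E[\dot\ell\mid z]$.

Let $L$ be the size of the first cluster of the pack. The first coordinate of the expansion reads
$$T\hat w_1=L+\xi+o_P(\sqrt T),\tag{9}$$
where
$$\xi=\sum_{i=1}^T\chi(z_i,y_i),\qquad\chi=e_1^\top H^{-1}\bigl(\dot\ell-\mathbb E[\dot\ell\mid z]\bigr).$$

The function $e_1^\top H^{-1}\dot\ell$ is not constant, and every component charges every bin. Given any value of $z$, the variable $\chi$ is therefore centred with positive variance. On compact sets of positive weights, distinct or not, these variances are bounded below by continuity, and the third absolute moments are bounded above.

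For every pack $g$, intact or not, define $L_g$ and $\xi_g$ in this way. Let $R_g$ be the supremum of the absolute remainder in (9) over all $\hat\vartheta$ satisfying (8). The expansion holds for every selection of $\hat\vartheta$, so it holds for this supremum.

The law of $R_g$ given $(w,T)$ depends on neither $g$ nor $n$. Recall that $w$ is uniform and independent of $T$, and that $T/\nu$ and $\nu/T$ are $O_P(1)$. Dominated convergence gives $R_g=o_P(\sqrt\nu)$, uniformly in $g$. If $k(g)$ is the first cluster of an intact pack, then
$$|n\hat\pi_{k(g)}-L_g-\xi_g|\le R_g+1.\tag{10}$$

### Step 3: the fluctuations contradict the ranking

Fix a large $t$ and a small $\kappa>0$. Call a pack *regular* if $\min_iw_i\ge1/t$ and $\nu/t\le T\le t\nu$. This depends only on the proportions and the labels. It has probability at least $1-C/t-o(1)$.

Sort the regular packs by $L_g$, and form disjoint couples $(g,g')$ of consecutive packs. Two kinds of couple are negligible.

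- By (4), the expected number with $L_g=L_{g'}$ is at most $K^2(t\nu+1)\nu^{-2}$. This is $o(K)$ because $K\ll n^{1/2}$.
- At most $t\sqrt\nu/\kappa$ have $L_{g'}-L_g>\kappa\sqrt\nu$. This is $o(K)$ because $K\gg n^{1/3}$.

Take any other couple, and condition on the proportions and labels. The variable $\xi_g-\xi_{g'}$ is a sum of independent centred terms. Its variance is at least $c_t\nu$, and the third absolute moments sum to at most $C_t\nu$. By the Berry–Esseen theorem,
$$\mathbb P\bigl(\xi_g-\xi_{g'}>4\kappa\sqrt\nu\mid\pi,z\bigr)\ge\tfrac12-C'_t\kappa-o(1).$$

Suppose that this event occurs and that $R_g,R_{g'}\le\kappa\sqrt\nu$. The second condition excludes only $o(K)$ couples in expectation. If both packs were intact, (10) would give
$$n\hat\pi_{k(g)}-n\hat\pi_{k(g')}\ge\kappa\sqrt\nu-2>2,$$
although $L_g<L_{g'}$. This contradicts (7).

The expected proportion of non-intact packs therefore has lower limit at least
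$$\tfrac12(1-C/t)\bigl(\tfrac12-C'_t\kappa\bigr).$$
Letting $\kappa\to0$ and then $t\to\infty$ gives $1/4$. By (6), the expected number of misplaced components is at least $(1-o(1))K/(8b)$. ∎
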